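# Global Convergence of the LS-CD Hybrid Conjugate Gradient Method under a Sharp Curvature Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LS-CD hybrid method with a Wolfe-type line search is known to give $\liminf\|g_k\|=0$ when the objective is bounded below and its gradient is Lipschitz near the initial level set. We leave the algorithm unchanged and replace the Lipschitz assumption by an integral condition on the growth of curvature. The condition is necessary and sufficient for convergence on the corresponding class of functions. For functions bounded below whose gradient is $L(r)$-Lipschitz on the ball of radius $r$ about the starting point, with $L\ge1$ nondecreasing, it reads $\int^\infty (rL(r))^{-1/2}dr=\infty$. For convex functions the exponent $1/2$ becomes $1/3$. For functions bounded below, uniform continuity of the $q$th derivative guarantees convergence if and only if $q\le3$. In particular, the method converges on every quartic polynomial that is bounded below. Level sets may be unbounded throughout.

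## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$
Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=-g_k^Td_k$. The classical parameters (see the survey [2]) are
$$\beta^{\rm FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{\rm CD}_{k+1}=\frac{\|g_{k+1}\|^2}{u_k},\qquad \beta^{\rm DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},$$
$$\beta^{\rm PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta^{\rm LS}_{k+1}=\frac{g_{k+1}^Ty_k}{u_k},\qquad \beta^{\rm HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$
We call a run *convergent* if some $g_k$ vanishes or $\liminf\|g_k\|=0$.

A hybrid method truncates a parameter of the second row by the one above it. PRP-FR hybrids were analyzed in [3–5], and HS-DY hybrids in [6]. Yang, Luo, and Dai [1, Theorem 4] proved convergence of the LS-CD hybrid. These results, and the general theories in [7, 8], assume that $g$ is Lipschitz near the initial level set. This assumption already fails for $(x_1x_2-1)^2$, the simplest matrix factorization problem, on every level set above the minimum.

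Weaker smoothness has been treated for other methods. Descent methods with an angle condition need much less than Lipschitz continuity [9], and Li, Ni, and Zhang [10] modify $\beta_k$ to enforce such a condition. Gradient methods have been studied under $(L_0,L_1)$-smoothness [11] and under local Lipschitz continuity [12]. Quartic problems have been handled by changing the geometry of the method [13]. We know of no earlier result that determines how much growth of curvature an unmodified hybrid method tolerates.

Theorems 4 and 8 give an exact criterion. The table lists its main consequences. In each row $f$ is $C^1$ and bounded below, $L\ge1$ is nondecreasing, and $U_r$ is the closed ball of radius $r$ about $x_0$.

| Class of functions | All runs on all functions of the class converge if and only if |
|---|---|
| $g$ is $L(r)$-Lipschitz on each $U_r$ | $\int_1^\infty (rL(r))^{-1/2}dr=\infty$ |
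| the same, with $f$ convex | $\int_1^\infty (rL(r))^{-1/3}dr=\infty$ |
| $f\in C^q$ with $D^qf$ uniformly continuous | $q\le3$ |

The results also hold for the HS-DY and PRP-FR hybrids under the strong Wolfe conditions, with $\sigma<1/2$ for the latter.

Our proof uses two known ideas. One is the recursion for normalized directions, as in [6, 1]. The other is Property (∗) of Gilbert and Nocedal [5], by which short steps produce small parameters. The new step is to bound the directions by the distance travelled instead of the iteration count, which replaces Zoutendijk's condition. The counterexamples follow Powell's plan [14] of prescribing a run and then building the function. See [15] for other counterexamples in convex optimization.

Section 2 states the algorithm and the assumptions. Section 3 proves convergence, and Section 4 proves sharpness.

## 2. Description of Algorithm

The following is the method of [1], with the stopping tolerance set to zero.

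**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, $0<\delta<1/2$ and $\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f_k-f_{k+1}\ge\delta\alpha_ku_k,\qquad -\sigma u_k\le g_{k+1}^Td_k\le0. \tag{2}$$

*Step 3.* Define $d_{k+1}$ by (1) with $\beta_{k+1}=\max\{0,\min\{\beta^{\rm LS}_{k+1},\beta^{\rm CD}_{k+1}\}\}$. Increase $k$ by one and return to Step 1.

If $f$ is bounded below and $u_k>0$, then the first $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=-\sigma u_k$ exists and satisfies (2).

We also treat two variants, in which the second condition in (2) is relaxed to $|g_{k+1}^Td_k|\le\sigma u_k$:

* **(V1)** $\beta_k=\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$;
* **(V2)** $\beta_k=\max\{0,\min\{\beta_k^{\rm PRP},\beta_k^{\rm FR}\}\}$, with $\sigma<1/2$.

A *run* is a sequence generated by Algorithm 1, (V1) or (V2). Multiplying $f$ by a positive constant does not change the set of runs.

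Let $\mathcal L=\{x:f(x)\le f_0\}$. For two points $x,x'$ write $s=x'-x$ and $y=g(x')-g(x)$. Given nondecreasing functions $A,B:[0,\infty)\to[1,\infty)$, put
$$W(r)=(rA(r))^{1/2}+(rB(r))^{1/3}.$$
Our assumptions are as follows.

**(H2.1)** $f$ is continuously differentiable and bounded below.

**(H2.2)** For every $\eta>0$ there is $c>0$ such that, for all $r\ge0$ and $x,x'\in\mathcal L\cap U_r$,
$$A(r)\|s\|+B(r)|s^Ty|<c\quad\Longrightarrow\quad\|y\|\le\eta\,(1+\|g(x')\|).$$

**(H2.3)** $\displaystyle\int_1^\infty\frac{dr}{W(r)}=\infty$.

The model for (H2.2) is the inequality
$$\|y\|^2\le A(r)^2\|s\|^2+B(r)|s^Ty|. \tag{3}$$
Its first term expresses local Lipschitz continuity and its second local cocoercivity. If (3) holds for all $x,x'\in\mathcal L\cap U_r$ with $\|s\|\le1$, then (H2.2) holds with any $c\le1$ such that $c^2+c\le\eta^2$. The setting of [1] corresponds to constant $A$ and $B=1$.

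Below, $C$ denotes a positive constant that may change from line to line. It never depends on $k$, on $r$, or on the points considered.

## 3. Global Convergence of Algorithm

We first collect the properties of the directions that the analysis needs.

**Lemma 2.** *Consider a run with all $g_k\ne0$. Then $u_k>0$ for all $k$, and there are a constant $K=K(\sigma)$ and positive multiples $p_k$ of $d_k$ such that*
$$-g_k^Tp_k\ge1/K,\qquad 1/K\le y_k^Tp_k\le K, \tag{4}$$
$$\|p_{k+1}\|^2\le\|p_k\|^2+K/\|g_{k+1}\|^2, \tag{5}$$
$$\|p_{k+1}\|\le K\,\frac{\|y_k\|}{\|g_{k+1}\|}\,\|p_k\|. \tag{6}$$

*Proof.* We have $u_0=\|g_0\|^2>0$. Assume $u_k>0$ and put
$$\theta=\max\{0,\min\{1,\,g_{k+1}^Ty_k/\|g_{k+1}\|^2\}\}.$$
Then $0\le\theta\le\min\{1,\|y_k\|/\|g_{k+1}\|\}$.

For Algorithm 1 and (V1), let $p_k=d_k/u_k$ and $t=g_{k+1}^Tp_k$. Then $-g_k^Tp_k=1$ and $y_k^Tp_k=1+t\in[1-\sigma,2]$. Moreover $\beta_{k+1}=\vartheta\|g_{k+1}\|^2/u_k$, where $\vartheta=\theta$ for Algorithm 1 and $\vartheta=\theta/(1+t)$ for (V1). In both cases
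$$1-\vartheta t\ge\max\{\vartheta,1/2\}.$$
For Algorithm 1 this follows from $t\le0$. For (V1) it follows from $1-\vartheta t-\vartheta=1-\theta$ and $t/(1+t)\le1/2$.

Hence $u_{k+1}=(1-\vartheta t)\|g_{k+1}\|^2>0$ and
$$p_{k+1}=\frac{\vartheta p_k-g_{k+1}/\|g_{k+1}\|^2}{1-\vartheta t}. \tag{7}$$
Squaring, and using $1-2\vartheta t\le(1-\vartheta t)^2$, gives (5). We also have
$$\vartheta\le\frac{\|y_k\|}{(1-\sigma)\|g_{k+1}\|},\qquad 1\le\frac{\|y_k\|\|p_k\|}{1-\sigma}.$$
The triangle inequality in (7) therefore gives (6). All claims hold with $K=4/(1-\sigma)$.

For (V2), let $p_k=d_k/\|g_k\|^2$, $\lambda_k=-g_k^Tp_k$ and $t=g_{k+1}^Tp_k$. Then
$$p_{k+1}=\theta p_k-g_{k+1}/\|g_{k+1}\|^2,\qquad \lambda_{k+1}=1-\theta t,\qquad |t|\le\sigma\lambda_k. \tag{8}$$
Al-Baali's induction [16], starting from $\lambda_0=1$, gives $\frac{1-2\sigma}{1-\sigma}\le\lambda_k\le\frac1{1-\sigma}$. Thus $|t|\le1$ and $y_k^Tp_k=\lambda_k+t\in[1-2\sigma,3]$. Squaring and the triangle inequality in (8) give (5) and (6) as before, with $K=3/(1-2\sigma)$. ∎

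Put $P_k=\|p_k\|$, and let $\ell_k=\sum_{j<k}\|s_j\|$ be the distance travelled. Since $s_k=\|s_k\|p_k/P_k$, conditions (2) and (4) imply
$$f_k-f_{k+1}\ge\frac{\delta\|s_k\|}{KP_k},\qquad |s_k^Ty_k|\le\frac{K\|s_k\|}{P_k}. \tag{9}$$

**Lemma 3.** *Assume (H2.1) and (H2.2). If a run satisfies $\|g_k\|\ge\varepsilon>0$ for all $k$, then*
$$P_k\le C\,(1+W(\ell_k))\qquad\text{for all }k.$$

*Proof.* Put $\Gamma=K/\varepsilon^2$ and $\eta=\varepsilon/(2K(1+\varepsilon))$, and take $c$ from (H2.2). There is nothing to prove if $P_k\le2\max\{P_0,\sqrt\Gamma\}$, so suppose the opposite.

Let $i<k$ be the last index with $P_i\le P_k/2$. By (5),
$$P_{i+1}^2\le P_k^2/4+\Gamma\le P_k^2/2.$$
Write $A=A(\ell_k)$ and $B=B(\ell_k)$. We claim that
$$P_{j+1}^2-P_j^2\le\frac\Gamma c\Big(A+\frac{2KB}{P_k}\Big)\|s_j\|\qquad(i<j<k). \tag{10}$$

If $\|y_j\|\le\eta(1+\|g_{j+1}\|)$, then $\|y_j\|\le\|g_{j+1}\|/(2K)$. By (6), $P_{j+1}\le P_j/2$, so the left side of (10) is negative.

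Otherwise we apply (H2.2) to $x_j,x_{j+1}\in\mathcal L\cap U_{\ell_k}$. Together with (9) and $P_j>P_k/2$, it gives
$$c\le A\|s_j\|+B|s_j^Ty_j|\le(A+2KB/P_k)\|s_j\|.$$
The right side of (10) is then at least $\Gamma$, and (10) follows from (5).

Summing (10) over $j$ yields
$$P_k^2/2\le(\Gamma/c)(A+2KB/P_k)\,\ell_k.$$
Hence $P_k^2\le4\Gamma A\ell_k/c$ or $P_k^3\le8K\Gamma B\ell_k/c$. ∎

**Theorem 4.** *Under (H2.1)–(H2.3), every run of Algorithm 1, (V1) or (V2) either stops with $g_k=0$ or satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. By (9), Lemma 3 and the monotonicity of $W$,
$$f_k-f_{k+1}\ge\frac1C\,\frac{\ell_{k+1}-\ell_k}{1+W(\ell_k)}\ge\frac1C\int_{\ell_k}^{\ell_{k+1}}\frac{dr}{1+W(r)}.$$
The left sides have a finite sum, and $W(r)\ge1$ for $r\ge1$. So (H2.3) forces $\sup_k\ell_k<\infty$.

The iterates therefore converge. By continuity of $g$, the sequence $g_k$ is bounded and $y_k\to0$. By (6), $P_{k+1}\le P_k/2$ for all large $k$, so $P_k\to0$. This contradicts the inequality $P_k\|g_k\|\ge1/K$, which follows from (4). ∎

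To verify (3) we use a standard form of cocoercivity.

**Lemma 5.** *Let $0\le m\le L$. Suppose that $-mI\preceq\nabla^2f\preceq LI$ either on the segment $[x,x']$, with $f\in C^2$, or almost everywhere on a neighborhood of the segment on which $g$ is Lipschitz. Then*
$$\|y\|^2\le mL\|s\|^2+L|s^Ty|.$$

*Proof.* In the first case $y=Hs$, where $H$ is the average of the Hessian over the segment. The inequality $s^T(H+mI)(LI-H)s\ge0$ gives $\|y\|^2\le mL\|s\|^2+(L-m)s^Ty$. In the second case, apply the first to mollifications of $f$ and pass to the limit. ∎

**Corollary 6.** *Assume (H2.1), and let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. Every run converges in each of the following cases.*

1. *$g$ is uniformly continuous on $\mathcal L$, as happens when $\mathcal L$ is bounded.*
2. *For every $r$ and all $x,x'\in\mathcal L\cap U_r$ with $L(r)\|s\|\le1$, one has $\|y\|\le L(r)(1+\|g(x')\|)\|s\|$; and $\int_1^\infty(rL(r))^{-1/2}dr=\infty$.*
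3. *$f$ is convex, $g$ is $L(r)$-Lipschitz on each $U_r$, and $\int_1^\infty(rL(r))^{-1/3}dr=\infty$.*
4. *$f\in C^q$ and $D^qf$ is uniformly continuous on $\mathbb R^n$, for some $q\in\{1,2,3\}$.*

Case 2 with constant $L$ covers $(L_0,L_1)$-smooth functions. Case 4 covers every polynomial of degree at most four that is bounded below.

*Proof.* In case 1 take $A=B=1$. In case 2 take $A=L$ and $B=1$, so that $W(r)\le2(rL(r))^{1/2}$ for $r\ge1$.

In case 3, Lemma 5 with $m=0$ gives (3) with $A=1$ and $B=L$ in the interior of $U_r$, and by continuity on $U_r$. Suppose that (H2.3) fails. Since $1/W$ is nonincreasing and integrable, $W(r)\ge r/C$ for large $r$. Then $(rL(r))^{1/3}=W(r)-r^{1/2}\ge W(r)/2$ for large $r$, which contradicts the assumed divergence.

In case 4, uniform continuity gives $\|D^qf(x)-D^qf(x')\|\le C(1+\|s\|)$. The value $q=1$ falls under case 1. For $q=2$ we get $\|\nabla^2f\|\le C(1+r)$ on $U_r$, and case 2 applies.

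Let $q=3$, and add a constant so that $f\ge0$. Then $\|\nabla^2f\|\le C(1+r)^2$ on $U_r$. The negative curvature is controlled by a familiar second-difference argument. For a unit vector $z$, the cubic terms cancel in Taylor's formula, and
$$0\le f(x+z)+f(x-z)\le2f(x)+z^T\nabla^2f(x)z+C_1,$$
with $C_1$ independent of $x$ and $z$. Thus $\nabla^2f(x)\succeq-(2f(x)+C_1)I$ everywhere.

Let $x,x'\in\mathcal L\cap U_r$ with $\|s\|\le1$, and let $S$ be the maximum of $f$ on $[x,x']$. The function $t\mapsto f(x+ts)$ has second derivative at least $-(2S+C_1)$ on $[0,1]$. Hence $S\le f_0+(2S+C_1)/8$, that is, $S\le(8f_0+C_1)/6$.

Lemma 5 now applies with a constant $m$ and $L=C(1+r)^2$. It gives (3) with $A(r)=C(1+r)$ and $B(r)=C(1+r)^2$. Then $W(r)\le Cr$ for $r\ge1$, so (H2.3) holds. ∎

## 4. Examples of Nonconvergence

All examples lie in $\mathbb R^2$, with coordinates $(\xi,v)$, and share one sequence of gradients. Given $a_0\ge4$, define
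$$a_{k+1}=a_k+\frac2{a_k},\qquad e_0=\frac{2a_0}{1+a_0^2},\qquad\gamma_0=\frac2{1+a_0^2},$$
$$e_{k+1}=\frac{a_k}{1+a_k^2},\qquad\gamma_{k+1}=\frac{a_k^2}{1+a_k^2},\qquad \bar g_k=(-e_k,(-1)^k\gamma_k).$$
The sequence $e_k$ decreases to $0$, the sequence $\gamma_k$ increases to $1$, and $e_k\le2/a_k$. We also have
$$a_{k+1}\le2a_k,\qquad4\le a_{k+1}^2-a_k^2\le5,\qquad a_{k+1}^3-a_k^3\ge6a_k, \tag{11}$$
$$e_k-e_{k+1}\ge(1-\gamma_k)/a_k. \tag{12}$$
For $k=0$, inequality (12) follows from $e_0=2e_1$. For $k\ge1$ it follows from the identities
$$e_k-e_{k+1}=\frac2{a_{k-1}(1+a_k^2)},\qquad1-\gamma_k=\frac1{1+a_{k-1}^2}.$$

**Lemma 7.** *Let $b_0\ge0$ and $b_k>0$ for $k\ge1$. Put*
$$h_k=a_k(b_k+b_{k+1}),\qquad\xi_{k+1}=\xi_k+h_k,\qquad x_k=(\xi_k,(-1)^kb_k).$$
*Suppose that $f\in C^1(\mathbb R^2)$ satisfies*
$$g(x_k)=\bar g_k,\qquad f(x_k)-f(x_{k+1})\ge2\delta h_k/a_k\qquad(k\ge0). \tag{13}$$
*Then $\{x_k\}$ is a run of each of the three methods, with $g_{k+1}^Td_k=0$ for all $k$ and $\|g_k\|\to1$.*

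*Proof.* Let $\bar p_k=\frac12(a_k,(-1)^{k+1})$. Direct calculation gives
$$\bar p_0=-\frac{\bar g_0}{\|\bar g_0\|^2},\qquad\bar p_{k+1}=\bar p_k-\frac{\bar g_{k+1}}{\|\bar g_{k+1}\|^2},\qquad\bar g_{k+1}^T\bar p_k=0,\qquad\bar g_k^T\bar p_k=-1.$$
Moreover $\bar g_1^T\bar g_0=0$, and $\bar g_{k+1}^T\bar g_k=e_ke_{k+1}-\gamma_k\gamma_{k+1}<0$ for $k\ge1$. So $t=0$ and $\theta=1$ in (7) and (8), and $p_k=\bar p_k$ by induction.

The step $s_k=(2h_k/a_k)\bar p_k$ is a positive multiple of $d_k$, with $\alpha_ku_k=2h_k/a_k$. Thus (13) gives (2). Finally, $\|\bar g_k\|^2=\gamma_k\to1$ for $k\ge1$. ∎

The next theorem shows that (H2.3) cannot be weakened for any pair $A,B$.

**Theorem 8.** *Let $A,B:[0,\infty)\to[1,\infty)$ be nondecreasing with $\int_1^\infty dr/W(r)<\infty$, and let $\delta,\sigma$ be admissible. There are $f\in C^1(\mathbb R^2)$, bounded below, and a starting point $x_0$ with the following properties.*

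1. *Inequality (3) holds for every $r$ and all $x,x'\in U_r$.*
2. *The three methods have a common run with $g_{k+1}^Td_k=0$ for all $k$ and $\inf_k\|g_k\|>0$.*

*If $A\equiv1$, then $f$ can also be taken convex, with $g$ being $B(r)$-Lipschitz on each $U_r$. In that case every step is an exact line minimization.*

*Proof.* We build a narrowing convex valley and then bend it where $A$ allows. Fix $a_0\ge4$ with $1-4/a_0\ge2\delta$.

*Step 1: the width of the valley.* Let $E=\max\{A,B\}$. As in the proof of Corollary 6, $W(r)\ge r/C$ for large $r$. Since $W(r)\le2(rE(r))^{1/2}$ for $r\ge1$, we get $E(r)\ge(1+r)/C$ for all $r\ge0$. Define
$$\bar w(\xi)=\sup_{\rho\ge1}\frac{(1-\xi/(2\rho))_+}{E(\rho)},\qquad J(t)=\frac1{\pi\cosh t},\qquad w=\mu\,\bar w*J,$$
where $\mu\in(0,1]$ is chosen in Step 2.

The function $\bar w$ is convex, nonincreasing and $\frac12$-Lipschitz. Taking $\rho=\max\{1,\xi\}$ shows that $\bar w(\xi)\ge1/(2E(1)E(|\xi|))$. For $\xi\ge0$ only $\rho>\xi/2$ contributes, so $\bar w(\xi)\le1/E(\xi/2)$.

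The kernel $J$ is an even probability density with $|J'|\le J$. Hence $w$ is smooth, positive, convex and nonincreasing, and
$$|w'|\le\min\{w,1\},\qquad0\le w''\le1.$$
Jensen's inequality gives $w\ge\mu\bar w$. The bound $\bar w(\xi-t)\le\bar w(\xi/2)+\frac12(t-\xi/2)_+$ gives
$$w(\xi)\le\mu\big(1/E(\xi/4)+\exp(-\xi/2)\big)\qquad(\xi\ge0). \tag{14}$$
In particular, $(1+\xi)w(\xi)\le C_0\mu$ for $\xi\ge0$, with $C_0$ independent of $\mu$.

*Step 2: the iterates.* For $\xi\ge0$ put $\hat A(\xi)=\min\{A(\xi),1/w(\xi)\}$, which is nondecreasing. Write $w_k=w(\xi_k)$. Set $\xi_0=0$ and $b_0=\gamma_0w(0)$, and define recursively
$$b_{k+1}=\min\Big\{\gamma_{k+1}w(\xi_{k+1}),\ \frac1{a_k\hat A(\xi_k)}\Big\},\qquad\xi_{k+1}=\xi_k+a_k(b_k+b_{k+1}). \tag{15}$$
The minimum is a positive, continuous, nonincreasing function of $b_{k+1}$, so (15) has a unique positive solution.

Since $a_k\gamma_{k+1}\ge1$ and $1/\hat A(\xi_k)\ge w_k$, we have
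$$h_k\ge a_kb_{k+1}\ge w_{k+1}. \tag{16}$$
It follows that $\xi_k\to\infty$ and $\xi_k\ge kw_k$. By (11),
$$a_k^2w_k^2\le a_0^2w(0)^2+5\xi_kw_k\le a_0^2C_0^2\mu^2+5C_0\mu.$$
Fix $\mu$ so small that
$$a_kw_k\le1/a_0\quad\text{for all }k,\qquad a_0w(0)A(0)\le1. \tag{17}$$
Then $b_k\le w_k$ gives $h_k\le2a_kw_k\le1$. Also $b_1=\gamma_1w_1$. If $A\equiv1$, then (17) shows that $b_k=\gamma_kw_k$ for all $k$.

*Step 3: the series $\sum h_k/a_k$ converges.* For $j\ge1$, (15) gives $h_j\le3/\hat A(\xi_{j-1})$. Together with $h_j\le2a_jw_j$ and (11), this yields
$$a_{j+1}^2-a_j^2\ge h_j\hat A(\xi_{j-1}),\qquad a_{j+1}^3-a_j^3\ge h_j/w_j.$$
Let $r\ge8$ lie in $[\xi_k,\xi_{k+1}]$. Sum these inequalities over the indices $j\le k$ with $\xi_{j-1}\ge r/2$. The corresponding $h_j$ add up to at least $r/2-2\ge r/4$, so
$$a_{k+1}^2\ge\frac{r\hat A(r/2)}4,\qquad a_{k+1}^3\ge\frac r{4w(r/2)}.$$
By (14), either $w(r/2)\le2/E(r/8)$ or $w(r/2)\le2\exp(-r/4)$. In the first case $a_{k+1}\ge W(r/8)/2$. In the second, $a_{k+1}\ge\exp(r/12)$. Thus
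$$\frac1{a_k}\le\frac2{a_{k+1}}\le\frac4{W(r/8)}+2\exp(-r/12).$$
Integrating over $r$ proves the claim.

*Step 4: a convex function.* Define the Huber-type function
$$N(\xi,v)=\max_{|z|\le1}\big\{zv+\tfrac12(1-z^2)w(\xi)\big\}.$$
It is nonnegative, and it is convex as a maximum of convex functions. It equals $v^2/(2w)+w/2$ for $|v|\le w$, and $|v|$ elsewhere. Its gradient is $(\frac12(1-z^2)w',z)$, where $z$ is $v/w$ truncated to $[-1,1]$. Put
$$M(\xi)=1+1/w(\xi).$$
Differentiating once more shows that $\|\nabla^2N\|\le CM$ almost everywhere.

Let $\zeta_k=\frac12(1-\gamma_k^2)|w'(\xi_k)|$. By (12) and (17),
$$0\le\zeta_k\le(1-\gamma_k)w_k\le(e_k-e_{k+1})/a_0. \tag{18}$$
Choose $\phi\in C^1(\mathbb R)$ so that $\phi'$ is constant on $(-\infty,0]$, affine on each $[\xi_k,\xi_{k+1}]$, and satisfies $\phi'(\xi_k)=-e_k+\zeta_k$. By (18),
$$-e_k\le\phi'(\xi_k)\le-e_{k+1}.$$
So $\phi$ is convex and decreasing. On $[\xi_k,\xi_{k+1}]$ we have $|\phi'|\le2/a_k$, and Step 3 shows that $\phi$ is bounded below. On the same interval, (16), $h_k\le1$ and $|w'|\le w$ give $\phi''\le1/w_{k+1}\le CM(\xi)$.

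The function $F(\xi,v)=\phi(\xi)+N(\xi,v)$ is therefore convex and bounded below, with bounded gradient. It satisfies $|F_v|\le1$, and $0\preceq\nabla^2F\preceq CM\,I$ almost everywhere. At the point $(\xi_k,(-1)^k\gamma_kw_k)$ its gradient is $\bar g_k$ and its value is $\phi(\xi_k)+\frac12(1+\gamma_k^2)w_k$.

*Step 5: bending the valley.* Put $\chi_k=(-1)^k(\gamma_kw_k-b_k)$, so that $\chi_0=0$ and $|\chi_k|\le w_k$. Let $\chi=0$ on $(-\infty,0]$, and let
$$\chi(\xi_k+th_k)=\chi_k+(\chi_{k+1}-\chi_k)(3t^2-2t^3),\qquad0\le t\le1.$$
Define
$$f(\xi,v)=F(\xi,v+\chi(\xi)).$$
This function is $C^1$ and bounded below, and its gradient is locally Lipschitz. Since $\chi'(\xi_k)=0$,
$$g(x_k)=\bar g_k,\qquad f(x_k)=\phi(\xi_k)+\tfrac12(1+\gamma_k^2)w_k. \tag{19}$$

If $\chi_k\ne0$ or $\chi_{k+1}\ne0$, then the second entry of the minimum in (15) determines $b_k$ or $b_{k+1}$, respectively. In either case $h_k\ge1/\hat A(\xi_k)$. For $\xi\ge0$ we have $w\le1$, and we obtain
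$$|\chi'|\le Cw\hat A\le C,\qquad|\chi''|\le Cw\hat A^2\le C\min\{M,A^2/M\}.$$
Thus $g$ is bounded. Almost everywhere, $\nabla^2f=T^T(\nabla^2F)T+F_v\chi''\,\mathrm{diag}(1,0)$, where $T$ is the bounded Jacobian of $(\xi,v)\mapsto(\xi,v+\chi(\xi))$. Consequently
$$-C\min\{M(\xi),A(|\xi|)^2/M(\xi)\}\,I\preceq\nabla^2f(\xi,v)\preceq CM(\xi)\,I. \tag{20}$$

*Step 6: the line search.* By (19) and $w_k\ge w_{k+1}$,
$$f_k-f_{k+1}\ge-\int_{\xi_k}^{\xi_{k+1}}\phi'\,d\xi-\tfrac12(\gamma_{k+1}^2-\gamma_k^2)w_{k+1}.$$
For $k\ge1$, we use $-\phi'\ge e_{k+2}$ on this interval, $\frac12(\gamma_{k+1}^2-\gamma_k^2)\le a_{k-1}^{-2}$, and (16). This gives
$$f_k-f_{k+1}\ge\frac{h_k}{a_k}\Big(\frac{a_k^2+2}{1+a_{k+1}^2}-\frac{a_k}{a_{k-1}^2}\Big)\ge\frac{h_k}{a_k}\Big(1-\frac4{a_0}\Big).$$
For $k=0$, we use $e_0=2e_1$, the bounds $\zeta_0,\zeta_1\le e_1/a_0$ from (18), and $\gamma_1w_1=b_1\le h_0/a_0$. This gives
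$$f_0-f_1\ge\frac{h_0}{a_0}\Big[\Big(\frac32-\frac1{a_0}\Big)\gamma_1-\frac12\Big]\ge\frac{h_0}{a_0}\Big(1-\frac4{a_0}\Big).$$
So (13) holds, and Lemma 7 gives property 2.

*Step 7: inequality (3).* On $U_r$ we have $|\xi|\le r$, so $M(\xi)\le CE(r)$ by Step 1. Moreover $|(\log M)'|\le1$.

Take $x=(\xi,v)$ and $x'$ in the interior of $U_r$, with $\|s\|\le1$. Near the segment between them, $M$ varies by a bounded factor. By (20), Lemma 5 applies with $L=CM(\xi)$ and $m=\min\{L,CA(r)^2/M(\xi)\}$. Hence
$$\|y\|^2\le CA(r)^2\|s\|^2+C(A(r)+B(r))|s^Ty|.$$
Since $CA|s^Ty|\le\frac12\|y\|^2+\frac12C^2A^2\|s\|^2$, it follows that
$$\|y\|^2\le CA(r)^2\|s\|^2+CB(r)|s^Ty|.$$
This extends to the boundary of $U_r$ by continuity, and to $\|s\|>1$ because $g$ is bounded. Multiplying $f$ by a small positive constant gives (3) and preserves the run.

If $A\equiv1$, then $\chi\equiv0$ by Step 2. So $f=F$ is convex, and $\|\nabla^2f\|\le CB(r)$ almost everywhere on $U_r$. The same rescaling gives the last assertion. ∎

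**Corollary 9.** *Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. Consider, in all dimensions, the $C^1$ functions bounded below whose gradient is $L(r)$-Lipschitz on each $U_r$. For each of the three methods, all runs on all these functions converge if and only if $\int_1^\infty(rL(r))^{-1/2}dr=\infty$. For the convex members of the class, the criterion is $\int_1^\infty(rL(r))^{-1/3}dr=\infty$.*

*Proof.* Sufficiency follows from Corollary 6. For necessity in the first class, apply Theorem 8 with $A=L$ and $B=1$. Inequality (3) gives $\|y\|\le2L(r)\|s\|$, and we divide $f$ by two. For the convex class, apply Theorem 8 with $A=1$ and $B=L$. ∎

For example, if $L(r)=r(\log r)^a$ for large $r$, convergence is guaranteed exactly when $a\le2$. For convex functions with $L(r)=r^2(\log r)^a$, it is guaranteed exactly when $a\le3$.

It remains to show that case 4 of Corollary 6 does not extend beyond $q=3$.

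**Theorem 10.** *Let $0<\nu\le1$, and let $\delta,\sigma$ be admissible. There is $f\in C^\infty(\mathbb R^2)$, bounded below, such that $D^4f$ is globally $\nu$-Hölder, $D^qf$ is globally Lipschitz for every $q\ge4$, and the three methods have a common run with $g_{k+1}^Td_k=0$ for all $k$ and $\|g_k\|\to1$.*

*Proof.* Put $\rho=3/(3+\nu)<1$. For large $t$ define
$$b(t)=\frac{(t+2/t)^\rho-t^\rho}{2t+2/t},\qquad X(t)=t^\rho+t\,b(t),\qquad\gamma(t)=\frac{t^2}{1+t^2}.$$
Set $b_0=0$ and $\xi_0=a_0^\rho$. For $k\ge1$ set $b_k=b(a_{k-1})$ and $\xi_k=X(a_{k-1})$. Then
$$\xi_k+a_kb_k=a_k^\rho=\xi_{k+1}-a_kb_{k+1},$$
so these points have the form required in Lemma 7.

The functions $t^{3-\rho}b(t)$ and $t^{-\rho}X(t)$ are analytic in $t^{-2}$ near $0$, with values $\rho$ and $1$ at $0$. By the analytic inverse function theorem, the equation $\xi=X(t)$ has a solution $t=t(\xi)$ for large $\xi$, and $\xi^{-1/\rho}t(\xi)$ is analytic in $\omega=\xi^{-2/\rho}$, with value $1$ at $\omega=0$. For large $\xi$ define
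$$Q(\xi)=\frac{\gamma(t)}{b(t)},\qquad\phi'(\xi)=-\frac t{1+t^2}-\frac12Q'(\xi)b(t)^2.$$
Using $3/\rho=3+\nu$, we find that
$$Q(\xi)=\xi^{2+\nu}\hat Q(\omega),\qquad\phi'(\xi)=-\xi^{-1/\rho}\hat\phi(\omega),$$
where $\hat Q$ and $\hat\phi$ are analytic near $0$, with $\hat Q(0)=1/\rho$ and $\hat\phi(0)=1$.

Since $1/\rho>1$, we may normalize $\phi(\infty)=0$. Multiply $\phi$ and $Q$ by a smooth nonnegative cutoff that vanishes up to some large value of $\xi$ and equals one from some point on. Then $\phi$ and each of its derivatives are bounded, $Q\ge0$, and $Q^{(j)}(\xi)=O(\xi^{2+\nu-j})$ as $\xi\to\infty$.

Take a smooth $\psi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$f(\xi,v)=\phi(\xi)+R(\xi,v),\qquad R(\xi,v)=\tfrac12Q(\xi)v^2\psi(v/\xi),$$
with $R=0$ wherever $Q=0$. Then $f$ is smooth and bounded below.

On the support of $R$ we have $\xi\ge1$ and $|v|\le2\xi$. Hence $\|D^jR(x)\|\le C_j(1+\|x\|)^{4+\nu-j}$, and $D^jf$ is bounded for every $j\ge5$. The integral of $\|x\|^{\nu-1}$ over a segment of length $\ell$ is at most $2\ell^\nu/\nu$, so $D^4R$ is $\nu$-Hölder. The same holds for $\phi^{(4)}$, which is bounded and Lipschitz.

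The function $f$ does not depend on $a_0$, which we now take large. For $k\ge1$ the definitions give
$$g(x_k)=\bar g_k,\qquad f(x_k)=\phi(\xi_k)+\tfrac12\gamma(a_{k-1})b(a_{k-1}).$$
The product $\gamma(t)b(t)$ decreases for large $t$. On $[\xi_k,\xi_{k+1}]$ we have $a_{k-1}\le t(\xi)\le a_k$, and therefore
$$-\phi'(\xi)=t^{-1}(1+O(t^{-2}))\ge2\delta/a_k.$$
So (13) holds for $k\ge1$.

Finally, add to $f$ a smooth function supported in a small ball about $x_0$ that contains no other iterate, chosen so that $g(x_0)=\bar g_0$ and $f(x_0)=f(x_1)+2h_0/a_0$. This preserves the lower boundedness and the regularity of $f$. Now (13) holds for all $k$, and Lemma 7 applies. ∎

The function in Theorem 10 is not a polynomial. We leave open whether Algorithm 1 can fail on a polynomial of degree six or more that is bounded below.
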